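# GRADIENT ASCENT SUFFICES FOR OPTIMAL REGRET IN LINEAR MDPS WITH CONTINUOUS CONTROLS

Claude

*Autonomous unpublished manuscript*

## A MAIN RESULTS

The paper *Practical ϵ-Exploring Thompson Sampling for Reinforcement Learning with Continuous Controls* (PETS) studies linear MDPs in which actions are found by gradient ascent. Its Theorems C.10 and C.11 state regret $\tilde O(d^{3/2}H^{3/2}\sqrt T)$, where $T=KH$. They require every sampled action-value function to be smooth and to satisfy the Polyak–Łojasiewicz (PL) inequality.

PETS uses this inequality only to make the ascent converge. We show that it also lowers the statistical cost of learning, even when imposed on far fewer functions. For $m$-dimensional actions, we determine the optimal leading term up to the square root of a logarithm. Our algorithm uses only local computations in the action space, and the initial states may be chosen by an adaptive adversary.

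Table 1: Leading regret terms without logarithms, with $n=\min\{m,d\}$. The second and third results do not assume PL.

| Result | Leading term | Action selection |
|---|---|---|
| PETS | $d^{3/2}H^2\sqrt K$ | gradient ascent |
| LSVI-ASE (Ishfaq et al., 2024b) | $dH^2\sqrt K$ | global maximization |
| LSVI-UCB++ (He et al., 2023) | $dH^{3/2}\sqrt K$ | global maximization with a bonus |
| **Theorem A.1(b)** | $\sqrt{dn}\,H^{3/2}\sqrt K$ | gradient ascent and local probes |
| **Lower bound, Theorem A.3** | $\sqrt{dn}\,H^{3/2}\sqrt K$ | any |

### A.1 SETTING

We consider $K$ episodes of an MDP $(\mathcal S,\mathcal A,H,\mathbb P,r)$ with known features $\phi(x,a)\in\mathbb R^d$, where $\|\phi\|\le1$. For every bounded measurable $V$,

$$r_h=\phi^\top\theta_h\in[0,1],\quad \mathbb P_hV=\phi^\top\psi_h(V),\quad \|\theta_h\|\le\sqrt d,\quad \|\psi_h(V)\|\le\sqrt d\,\|V\|_\infty .$$

The initial state $x_1^k$ may depend on the MDP and on the entire past. With the usual value functions, set $\Delta_h(x,a)=V_h^*(x)-Q_h^*(x,a)$ and

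$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big]=\sum_{k=1}^K\mathbb E_{\pi^k}\sum_{h=1}^H\Delta_h(x_h,a_h).$$

Ascent takes place in a closed convex set $\mathcal A_0\subseteq\mathbb R^m$, whose normal cone at $a$ is $N(a)$. The action set is $\mathcal A=\{a:\mathrm{dist}(a,\mathcal A_0)\le1\}$. A *backup* is a function $(r_h+\mathbb P_hV)(x,\cdot)$ with $V:\mathcal S\to[0,H-h]$.

**Assumption 1 (PL).** Every backup $f$ satisfies

$$\mathrm{dist}(\nabla f(a),N(a))^2\ge2\mu\big(\sup\nolimits_{\mathcal A}f-f(a)\big)\qquad\text{for all }a\in\mathcal A_0.\tag{1}$$

**Assumption 2 (Smoothness).** For each $x$ and unit vector $w$, the function $\phi(x,\cdot)^\top w$ and its gradient are $G$-Lipschitz on $\mathcal A$, where $G\ge1$. We distinguish two cases.

- **(a)** Nothing more is assumed. Let $L$ be a Lipschitz constant of all $\nabla_aQ_h^*(x,\cdot)$, and put $\kappa=L/\mu$.
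- **(b)** The Hessian of $\phi(x,\cdot)^\top w$ is also $G$-Lipschitz. Put $\kappa=1$.

For $\mathcal A_0=\mathbb R^m$, (1) is the ordinary PL inequality. The parameters sampled by PETS have full support, so its hypothesis, required almost surely, implies Assumption 1 by taking limits. We allow general $\mathcal A_0$ because a bounded function that is PL on all of $\mathbb R^m$ must be constant.

Assumption 1 does not supply a maximization oracle. For example, the features may include all cubic monomials in $a$, and maximizing a cubic form over a ball is NP-hard (Nesterov, 2003).

### A.2 REGRET BOUNDS

Let $\iota=\log(16dHK/\delta)$. Throughout, $C$ and $c$ are positive universal constants. The symbol $\mathsf P$ denotes a universal polynomial in $d,m,H,G,1/\mu,\iota$. All three may change between occurrences.

**Theorem A.1.** *Under Assumptions 1 and 2, for any $\delta\in(0,1)$, Algorithm 2 satisfies*

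$$\mathrm{Regret}(K)\le C\kappa\sqrt{d\,n\,H^3K\,\iota}+\mathsf P$$

*with probability at least $1-\delta$.*

**Theorem A.2.** *Suppose Assumption 2 holds, and (1) holds only for the functions $Q_h^*(x,\cdot)$. A variant of Algorithm 2 satisfies the same bound with $\mathsf P^H$ in place of $\mathsf P$.*

**Theorem A.3.** *Let $d\ge m+10$, $H\ge2$ and $K\ge dmH$. Every algorithm has expected regret at least $c\sqrt{dmH^3K}$ on some MDP satisfying Assumptions 1 and 2(b) with $G=1$ and $\mu=L=1/2$. The initial states can be fixed in advance.*

Both algorithms use polynomially many matrix operations, evaluations of $\phi$ and its derivatives, and projections onto convex sets. We treat these operations as exact.

In case (b), the leading term improves on PETS by a factor $d\sqrt{H/n}\ge\sqrt{dH}$ and on LSVI-UCB++ by $\sqrt{d/n}$. In case (a), these gains are divided by $\kappa$. They apply once $K$ exceeds a polynomial threshold, whose large degree we have not optimized. Our algorithm is not Thompson sampling, and we make no new claim about the PETS algorithm itself.

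### A.3 EARLIER WORK

PETS builds on the analysis of Ishfaq et al. (2024a). For general linear MDPs, the optimal rate $d\sqrt{H^3K}$ is due to He et al. (2023) and Agarwal et al. (2023), also with polynomial additive terms. Zhao et al. (2026) give a variance-dependent refinement.

For bandits with a fixed action set, Abeille et al. (2025) obtain $\tilde O(d\sqrt K)$ regret for randomized exploration under curvature. Gopalan (2026) obtains $O(d\sqrt K)$ with a linear optimization oracle. T. Jin (2026) proves a lower bound of $\Omega(d^{3/4}\sqrt K)$ for adaptively chosen sets of $d$ actions. Thus a small action set alone does not give $\sqrt d$ dependence against an adaptive adversary.

Several ingredients below come from earlier work:

- Greedy control with small perturbations is optimal for linear-quadratic control (Simchowitz & Foster, 2020).
- Charging regret to online prediction error follows Foster & Rakhlin (2020) and Zhu et al. (2022).
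- The gradient estimator is from Flaxman et al. (2005), in the ellipsoidal form used by Hazan & Levy (2014). The regression update is an online Newton step (Hazan et al., 2007).
- The exploration policy adapts optimistic value iteration (C. Jin et al., 2020) and policy certificates (Dann et al., 2019). Dong et al. (2021) also explore through local derivative information, aiming at local maxima.
- The lower bound combines constructions of Shamir (2013) and Zhou et al. (2021).

Our contribution has two parts. First, a local search suffices for optimism. Second, the resulting crude value estimates can serve as regression targets without affecting the leading regret term.

## B IMPLEMENTATION DETAILS

Put $R=2H\sqrt d$, $\mathcal W=\{w:\|w\|\le R\}$ and $\bar L=GR$. Every backup has its parameter in $\mathcal W$. In particular, $Q_h^*=\phi^\top w_h^*$ with $w_h^*\in\mathcal W$. We may take $\mu\le L\le\bar L$. We write $[t]_I$ for $t$ clipped to the interval $I$, and $\mathbf e_i$ for the coordinate vectors.

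### B.1 ACTION SEARCH DETAILS

The routine $\mathrm{Asc}(x,w)$ runs projected gradient ascent on $\phi(x,\cdot)^\top w$ over $\mathcal A_0$, from a fixed point and with step size $1/\bar L$. It returns the first iterate within distance $K^{-1/2}/(2\bar L)$ of its predecessor.

Algorithm 1 then looks near that point for an uncertain action. Ties are broken by a fixed rule.

**Algorithm 1** $\mathrm{Search}(x,w,u)$, for a function $u:\mathcal A\to[1/K,\infty)$

1. Set $\tilde a=\mathrm{Asc}(x,w)$.
2. For $t=1,\frac12,\frac14,\dots$, let $a_t$ maximize $u$ over $\{\tilde a,\tilde a+t\mathbf e_1,\dots,\tilde a+t\mathbf e_m\}$.
3. Return $a_t$ for the first $t$ with $u(a_t)\ge t^2$.

### B.2 HYPERPARAMETERS

Table 2: Hyperparameters. Here $C_0$ is a sufficiently large universal constant.

| Symbol | Role | Value |
|---|---|---|
| $\epsilon$ | exploration probability | $K^{-1/6}$ |
| $\beta$ | confidence radius | $C_0Hd\sqrt\iota$ |
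| $Z$ | search factor | $27m\bar L^2/\mu$ |
| $\chi$ | derivative tolerance | $\min\{1,\mu^2/(28\bar L)\}$ |
| $\tau$ | probe radius | $\chi/(6m\bar L)$ |
| $\eta$ | value tolerance | $\tau^3$ |
| $\lambda$ | perturbation scale | $\sqrt{dn\iota/(HK)}$ |
| $\sigma^2$ | gradient noise level | $n/\lambda$ |

### B.3 EXPLORATION POLICY

The exploration policy $\pi^\circ$ has its own data sets $\mathcal D_h$, initially empty. For a regression target $y$, define

$$\Sigma_h=I+\sum_{\mathcal D_h}\phi\phi^\top,\qquad \hat w_h(y)=\Sigma_h^{-1}\sum_{\mathcal D_h}\phi\,y .$$

Value functions inside a target are evaluated at the observed next state.

Before each episode, set $\overline V_{H+1}=\underline V_{H+1}=0$ and proceed backward in $h$. Project $\hat w_h(r_h+\overline V_{h+1})$ and $\hat w_h(r_h+\underline V_{h+1})$ onto $\mathcal W$ in the $\Sigma_h$-norm. Round the entries of these two vectors and of $\Sigma_h^{-1/2}$ toward zero, to multiples of $1/(K\beta d)$. Call the results $\overline w_h$, $\underline w_h$ and $B_h$. Define

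$$u_h=\beta\|B_h\phi\|+2/K,\qquad \Omega_h=\phi^\top(\overline w_h-\underline w_h)+3u_h,$$

$$\pi_h^\circ(x)=\mathrm{Search}(x,\overline w_h,u_h(x,\cdot)),\tag{2}$$

$$\overline V_h(x)=\big[(\phi^\top\overline w_h+(Z+1)u_h)(x,\pi_h^\circ(x))\big]_{[0,H-h+1]},\tag{3}$$

$$\underline V_h(x)=\big[(\phi^\top\underline w_h-u_h)(x,\pi_h^\circ(x))\big]_{[0,H-h+1]}.$$

These functions are evaluated only where needed. Write $\omega_h=\overline V_h-\underline V_h$. The rounding gives

$$\beta\|\phi\|_{\Sigma_h^{-1}}+1/K\le u_h\le\beta\|\phi\|_{\Sigma_h^{-1}}+3/K.\tag{4}$$

## C REGRET ANALYSIS

At a stationary point of a fitted action-value function, PL bounds the gap by the squared error of the predicted gradient. Algorithm 2 therefore learns gradients by online regression, and calls on $\pi^\circ$ only occasionally.

To *hand over with action $a$* means to play $a$, follow $\pi^\circ$ for the rest of the episode, and add all these transitions to the corresponding data sets.

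**Algorithm 2** $\epsilon$-Exploring Gradient Regression

Initialize $w_h=0$ and $\Lambda_h=(\sigma^2/R^2)I$. In each episode, compute the quantities of Section B.3. Then, until a hand-over occurs, do the following at stage $h$ and state $x$.

1. *(Random hand-over.)* With probability $\epsilon$, hand over with $\pi_h^\circ(x)$.
2. Set $a=\mathrm{Asc}(x,w_h)$. Let $J\in\mathbb R^{d\times m}$ be the Jacobian of $\phi(x,\cdot)$ at $a$.
3. *(Probe.)* If $\Omega_h(x,a')>\eta$ for some $a'$ among $a$, $a+\tau\mathbf e_i$ and $a+\tau(\mathbf e_i+\mathbf e_j)$, with $i,j\le m$, hand over with $a'$.
4. *(Correction.)* If $\|J^\top(w_h-\overline w_h)\|>2\chi$, project $w_h$ in the $\Lambda_h$-norm onto $\{w\in\mathcal W:\|J^\top(w-\overline w_h)\|\le\chi\}$, and hand over with $\pi_h^\circ(x)$.
5. *(Local step.)* In case (a), set $S=I/L$. In case (b), set $S=(\hat A_++\mu I)^{-1}$, where $\hat A_+$ is the positive part of $\hat A=-\nabla_a^2(\phi^\top\overline w_h)(x,a)$. With $\phi=\phi(x,a)$, set
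$$\hat v=\big[\phi^\top\hat w_h(\overline V_{h+1}^2)-(\phi^\top\hat w_h(\overline V_{h+1}))^2\big]_{[0,H^2]},\qquad \rho^2=\lambda(\hat v+6H),\qquad X=JS^{1/2}.$$
6. Draw $z$ uniformly from the unit sphere of an $n$-dimensional subspace containing the range of $X^\top$. Play $a'=a+\rho S^{1/2}z$ and observe the next state $x'$. Set
$$g=\frac n\rho\big(r_h(x,a')+\overline V_{h+1}(x')-\phi^\top\overline w_h\big)z.$$
7. Add $XX^\top$ to $\Lambda_h$. Replace $w_h$ by the $\Lambda_h$-projection of $w_h-\Lambda_h^{-1}X(X^\top w_h-g)$ onto $\mathcal W$.

We always have $S\preceq I/\mu$, $\|X\|\le G/\sqrt\mu$ and $K^{-1/2}\le\rho^2\le7\lambda H^2$. Hence, once $K$ exceeds a suitable $\mathsf P$,

$$K\ge\max\{\chi^{-2},H\iota\},\qquad \frac{\rho}{\sqrt\mu}\le\min\Big\{\frac{\mu}{2\bar L},\frac1{3GH^2\sqrt d}\Big\},\qquad \sigma^2\ge\frac{3nR^2\bar L^2}{\mu}.\tag{5}$$

For smaller $K$ the algorithm may act arbitrarily, since its regret is at most $HK\le\mathsf P$. We therefore assume (5), which also ensures $a'\in\mathcal A$.

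We use three standard martingale bounds, each failing with probability at most $e^{-\iota}$. For adapted $Y_i\in[0,B]$ with conditional means $\bar Y_i$,

$$\sum Y_i\le2\sum\bar Y_i+B\iota,\qquad \sum\bar Y_i\le2\sum Y_i+2B\iota.\tag{6}$$

For martingale differences with $|Y_i|\le B$, Freedman's inequality gives

$$\sum Y_i\le B^{-1}\sum\mathbb E[Y_i^2\mid\text{past}]+B\iota.\tag{7}$$

**Proposition C.1.** *For $w\in\mathcal W$, $\mathrm{Asc}(x,w)$ takes $O(R\bar LK)$ steps. Its output $a$ satisfies $\mathrm{dist}(\nabla\hat f(a),N(a))\le K^{-1/2}$, where $\hat f=\phi(x,\cdot)^\top w$.*

*Proof.* A step from $a$ to $a^+$ increases $\hat f$ by at least $\bar L\|a^+-a\|^2/2$, and $|\hat f|\le R$. This bounds the number of steps. Moreover, $\nabla\hat f(a)-\bar L(a^+-a)$ lies in $N(a^+)$ and is within $2\bar L\|a^+-a\|$ of $\nabla\hat f(a^+)$. ∎

**Proposition C.2.** *Let $f$ be a backup satisfying (1), and put $\Delta_f=\sup f-f$. For each $a\in\mathcal A_0$, there is a maximizer $a^*\in\mathcal A_0$ with $\mu\|a^*-a\|^2\le4\Delta_f(a)$. Also, for $\|v\|\le1$,*

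$$\Delta_f(a+v)\le2\Delta_f(a)+\big[2f(a)-f(a+v)-f(a-v)\big].\tag{8}$$

*Proof.* Let $a^*$ minimize the coercive function $b\mapsto\sqrt{\Delta_f(b)}+\frac{\sqrt\mu}2\|b-a\|$ on $\mathcal A_0$. If $\Delta_f(a^*)>0$, first-order optimality gives $\mathrm{dist}(\nabla f(a^*),N(a^*))^2\le\mu\Delta_f(a^*)$, contradicting (1). So $a^*$ is a maximizer, and comparison with $b=a$ gives the distance bound. Inequality (8) is equivalent to $\Delta_f(a-v)\ge0$. ∎

**Lemma C.3 (Local search).** *Let $f$ be a backup satisfying (1). Suppose $w\in\mathcal W$ and $|f-\phi(x,\cdot)^\top w|\le u$. Then the output $a_t$ of $\mathrm{Search}(x,w,u)$ satisfies $\Delta_f(a_t)\le Z\,u(a_t)$.*

*Proof.* If $t=1$, then $u(a_t)\ge1$ and $\Delta_f\le H\le Z$.

Otherwise $u<4t^2$ at every point tested at scale $2t$. In particular, $K^{-1/2}<2t\le\bar Lt$. The error $E=f-\phi(x,\cdot)^\top w$ has a $2\bar L$-Lipschitz gradient, so finite differences give

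$$|\partial_jE(\tilde a)|\le\frac{8t^2}{2t}+2\bar Lt\le4\bar Lt.$$

By Proposition C.1, $\mathrm{dist}(\nabla f(\tilde a),N(\tilde a))\le5\sqrt m\bar Lt$. Then (1) gives $\Delta_f(\tilde a)\le13m\bar L^2t^2/\mu$. Finally, (8) yields

$$\Delta_f(a_t)\le2\Delta_f(\tilde a)+\bar Lt^2\le Zt^2\le Z\,u(a_t).\qquad∎$$

**Lemma C.4.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all episodes, stages and pairs $(x,a)$,*

$$|\phi^\top\overline w_h-r_h-\mathbb P_h\overline V_{h+1}|\le u_h,\qquad |\phi^\top\underline w_h-r_h-\mathbb P_h\underline V_{h+1}|\le u_h,$$

$$|\phi^\top\hat w_h(\overline V_{h+1}^{\,j})-\mathbb P_h\overline V_{h+1}^{\,j}|\le H^{j-1}u_h\qquad(j=1,2).$$

*Proof.* For a fixed bounded $V$, Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability $1-\delta'$ and at all times,

$$\Big\|\sum_{\mathcal D_h}\phi\,(V(x')-\mathbb P_hV)\Big\|_{\Sigma_h^{-1}}^2\le\|V\|_\infty^2\big(d\log(1+K)+2\log(1/\delta')\big).$$

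The functions $\overline V_h$ and $\underline V_h$ are determined by $h$ and the rounded triple $(\overline w_h,\underline w_h,B_h)$. They therefore lie in a deterministic class of log-cardinality at most $Cd^2\log(RK\beta d)$. Take a union bound over stages, this class, and its squares.

Regularization adds at most the Euclidean norm of the true parameter to the error in $\Sigma_h$-norm. For large $C_0$, that error is thus at most $\beta$, or $H\beta$ for squared targets. Projection onto $\mathcal W$ does not increase the error for backups. Rounding changes predictions by at most $1/K$. Now apply (4). ∎

All estimates below are on $\mathcal E$. Finitely many applications of (6) and (7) will also be assumed to succeed. We count them at the end.

**Definition C.5 (Hand-over width).** For a hand-over at stage $h$ and state $x$ with action $a$, let

$$\Psi=\mathbb E_{\pi^\circ}\Big[\sum_{j=h}^H\min\{H,(Z+4)u_j(x_j,a_j)\}\ \Big|\ x_h=x,\ a_h=a\Big].$$

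**Lemma C.6 (Optimism).** *We have $\underline V_h\le V_h^{\pi^\circ}\le V_h^*\le\overline V_h$ and*

$$|\phi^\top\overline w_h-Q_h^*|\le u_h+\mathbb P_h\omega_{h+1}\le\Omega_h\le5u_h+\mathbb P_h\omega_{h+1}.\tag{9}$$

*Every hand-over has $\Psi\ge\min\{H,\Omega_h(x,a)\}$. If $a=\pi_h^\circ(x)$, then also $\Psi\ge\omega_h(x)$. Summed over all hand-overs, $\sum\Psi^2\le\mathsf P$.*

*Proof.* Use backward induction, and apply Lemma C.3 to $f=(r_h+\mathbb P_h\overline V_{h+1})(x,\cdot)$. At $a=\pi_h^\circ(x)$,

$$V_h^*(x)\le\sup f\le f(a)+Zu_h\le\phi^\top\overline w_h+(Z+1)u_h,$$

$$\phi^\top\underline w_h-u_h\le r_h+\mathbb P_h\underline V_{h+1}\le V_h^{\pi^\circ}(x).$$

Clipping preserves the ordering. Lemma C.4 then gives (9), as well as

$$\omega_h(x)\le\big(\min\{H,(Z+4)u_h\}+\mathbb P_h\omega_{h+1}\big)(x,\pi_h^\circ(x)).$$

Unrolling this recursion and using (9) proves both lower bounds on $\Psi$.

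Let $Y=\sum_{j\ge h}\min\{H,(Z+4)u_j\}^2\le H^3$, evaluated along the realized hand-over. By Jensen and Cauchy–Schwarz, $\Psi^2$ is at most $H$ times the conditional mean of $Y$. Every transition of a hand-over enters the data. The elliptical potential lemma therefore gives $\sum\|\phi\|_{\Sigma_j^{-1}}^2\le2d\log(1+K)$ at each stage $j$. By (4), $\sum Y\le\mathsf P$, and (6) completes the proof. ∎

**Lemma C.7 (Derivative accuracy).** *Whenever line 4 is reached, $\|J^\top(\overline w_h-w_h^*)\|\le\chi$. In case (b), also $\|\hat A+\nabla_a^2Q_h^*(x,a)\|\le\chi$.*

*Proof.* By (9), the function $E=\phi(x,\cdot)^\top(\overline w_h-w_h^*)$ satisfies $|E|\le\tau^3$ at every point tested in line 3. First differences give $|\partial_iE(a)|\le2\tau^2+\bar L\tau\le2\bar L\tau$.

In case (b), the second difference

$$E(a+\tau\mathbf e_i+\tau\mathbf e_j)-E(a+\tau\mathbf e_i)-E(a+\tau\mathbf e_j)+E(a)$$

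equals $\tau^2$ times an average of $\partial_{ij}E$ over points within $2\tau$ of $a$. Hence $|\partial_{ij}E(a)|\le4\tau+4\bar L\tau\le6\bar L\tau$. Both claims follow from $6m\bar L\tau=\chi$. ∎

For a local step, define the *gradient prediction error* $e=X^\top(w_h-w_h^*)$, using $w_h$ before its update.

**Lemma C.8 (Gap bound).** *At a local step, the function $\tilde f(y)=Q_h^*(x,a+S^{1/2}y)$ has a $1$-Lipschitz gradient on $\|y\|\le\rho$. Moreover,*

$$\Delta_h(x,a')\le36\kappa\|e\|^2+\rho^2+\frac{36}{\mu K}.$$

*Proof.* Write $f=Q_h^*(x,\cdot)$ and $\Delta=\Delta_h(x,a)$. By (8), it suffices to prove the smoothness claim and

$$\Delta\le18\kappa\|e\|^2+18/(\mu K).\tag{10}$$

Proposition C.1 provides $\nu\in N(a)$ with $\|J^\top w_h-\nu\|\le K^{-1/2}$.

In case (a), smoothness follows from $S=I/L$. Inequality (1) gives $\Delta\le(\sqrt L\|e\|+K^{-1/2})^2/(2\mu)$, which implies (10).

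Consider case (b). Lemma C.7, the test in line 4, and (5) give $\|\nabla f(a)-\nu\|\le4\chi$. Hence $\Delta\le8\chi^2/\mu$. Proposition C.2 gives a maximizer $a^*=a+v\in\mathcal A_0$ with

$$\mu\|v\|^2\le4\Delta,\qquad \chi+\bar L\|v\|\le7\bar L\chi/\mu\le\mu/4.$$

Since $a^*$ is interior to $\mathcal A$, we have $\nabla f(a^*)=0$ and $A:=-\nabla^2f(a^*)\succeq0$. By Lemma C.7, $\|\hat A-A\|\le\mu/4$. Consequently $\hat A\preceq\hat A_+\preceq\hat A+\frac\mu4I$, and

$$A+\tfrac34\mu I\preceq S^{-1}\preceq A+\tfrac32\mu I.$$

By (5), $\|\nabla^2f+A\|\le3\mu/4$ on the perturbation ellipsoid. There $-S^{-1}\preceq\nabla^2f\preceq S^{-1}$, which proves smoothness.

Since $\bar L\|v\|^3\le\Delta$, Taylor expansion at $a^*$ gives

$$\big|\Delta-\tfrac12v^\top Av\big|\le\Delta/6,\qquad \langle\nabla f(a),v\rangle\ge v^\top Av-\Delta/2\ge\Delta.$$

It follows that $\|v\|_{S^{-1}}^2\le\frac73\Delta+6\Delta\le9\Delta$. Using $\langle\nu,v\rangle\le0$,

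$$\Delta\le\langle\nabla f(a)-\nu,v\rangle\le\big(\|e\|+(\mu K)^{-1/2}\big)\cdot3\sqrt\Delta.$$

This proves (10). ∎

Set $D=\sqrt{dnH^3K\iota}$, so that $D=\lambda H^2K=Hd\iota\sigma^2$. At a local step, let $\mathbb E_0$ denote expectation given everything before $z$ is drawn. Decompose

$$g=X^\top w_h^*+b+\xi,\qquad \xi=g-\mathbb E_0g.$$

**Lemma C.9 (Gradient estimate).** *At each local step, $\mathbb E_0\xi\xi^\top\preceq\sigma^2I$. Summed over all local steps,*

$$\sum\rho^2\le CD,\qquad \sum\|b\|^2\le CD+\mathsf PK^{5/12}.$$

*Proof. Variance.* Write $\mathbb V_hV=\mathbb P_hV^2-(\mathbb P_hV)^2$. At $(x,a)$, (9) gives $u_h+\mathbb P_h\omega_{h+1}\le\eta\le1/(12H)$. Together with Lemma C.4, this yields

$$|\hat v-\mathbb V_h\overline V_{h+1}|\le4H\eta\le1,\qquad |\mathbb V_h\overline V_{h+1}-\mathbb V_hV_{h+1}^*|\le4H\eta\le1.$$

By (5), moving from $a$ to $a'$ changes each variance, and the backup $r_h+\mathbb P_h\overline V_{h+1}$, by at most $1$. Given $z$, the scalar in parentheses in line 6 therefore has variance at most $\hat v+2$ and mean at most $2$ in absolute value. Thus

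$$\mathbb E_0\xi\xi^\top\preceq\mathbb E_0gg^\top\preceq\frac{n^2(\hat v+6)}{\rho^2}\,\mathbb E_0zz^\top\preceq\sigma^2I.$$

The same estimates give $\rho^2\le\lambda(\mathbb V_hV_{h+1}^*(x,a')+9H)$. Since $V_h^*\ge\mathbb P_hV_{h+1}^*$, every policy satisfies

$$\mathbb E\sum_h\mathbb V_hV_{h+1}^*\le\mathbb E\sum_h\big[(V_h^*)^2-(\mathbb P_hV_{h+1}^*)^2\big]\le2H\,\mathbb E\sum_h\big[V_h^*-\mathbb P_hV_{h+1}^*\big]\le2H^2.$$

Applying (6) to whole episodes gives $\sum\rho^2\le\lambda(13H^2K+H^3\iota)\le14D$.

*Bias.* Let $W=\overline V_{h+1}-V_{h+1}^*$, so $0\le W\le\omega_{h+1}$. Let $P_\pm=\mathbb P_h(\cdot\mid x,a\pm\rho S^{1/2}z)$. By symmetry of $z$,

$$\mathbb E_0g=\frac n\rho\mathbb E_0[\tilde f(\rho z)z]+b',\qquad b'=\frac n{2\rho}\mathbb E_0[(P_+W-P_-W)z].$$

By the divergence theorem, the first term is the average of $\nabla\tilde f$ over the radius-$\rho$ ball of the chosen subspace, projected onto that subspace. The vector $\nabla\tilde f(0)=X^\top w_h^*$ lies in the subspace. Lemma C.8 therefore gives $\|b\|\le\rho+\|b'\|$.

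The linear model implies $\|P_+-P_-\|_1\le2G\rho\sqrt{d/\mu}$. By Cauchy–Schwarz,

$$(P_+W-P_-W)^2\le\|P_+-P_-\|_1\,(P_+W^2+P_-W^2).$$

As $\rho\ge K^{-1/4}$, we obtain $\|b'\|^2\le\mathsf PK^{1/4}\,\mathbb E_0[\omega_{h+1}(x')^2]$.

Let $Y=\omega_{h+1}(x')^2$ if line 1 triggers a hand-over at the next stage, and $Y=0$ otherwise. Then $\mathbb E_0Y=\epsilon\,\mathbb E_0[\omega_{h+1}(x')^2]$, with both sides zero when $h=H$. Lemma C.6 gives $\sum Y\le\sum\Psi^2\le\mathsf P$. By (6),

$$\sum\|b'\|^2\le\mathsf PK^{1/4}/\epsilon=\mathsf PK^{5/12}.\qquad∎$$

**Lemma C.10 (Error bound).** *Summed over all local steps, $\sum\|e\|^2\le CD+\mathsf PK^{5/12}$. The number of corrections is at most $\mathsf P$.*

*Proof.* Fix $h$ and consider the potential $\Phi=\|w_h-w_h^*\|_{\Lambda_h}^2$, which starts at no more than $\sigma^2$.

By Lemma C.7, a correction projects onto a convex set containing $w_h^*$. It moves $w_h$ by at least $\chi/G$ in Euclidean norm. Hence it decreases $\Phi$ by at least $\sigma^2\chi^2/\bar L^2$.

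At a local step, let $M=X^\top\Lambda_h^{-1}X$, using the updated $\Lambda_h$. By (5), $\|M\|\le\bar L^2/(\mu\sigma^2)\le1/12$. Expanding line 7 and using that projection is nonexpansive,

$$\begin{aligned}\Phi_{\rm new}-\Phi_{\rm old}&\le-\|e\|^2+2e^\top(b+\xi)+\|e-b-\xi\|_M^2\\&\le-\tfrac12\|e\|^2+5\|b\|^2+2e^\top\xi+3\xi^\top M\xi.\end{aligned}$$

Deterministically, $\|e\|\le2\bar L/\sqrt\mu$ and $\|\xi\|\le4R\sqrt n\,\sigma$. So (5) gives $|2e^\top\xi|\le16\sigma^2$. By (7) and Lemma C.9,

$$\sum2e^\top\xi\le\tfrac14\sum\|e\|^2+16\sigma^2\iota.$$

Next, $0\le\xi^\top M\xi\le\mathsf P$, and its conditional mean is at most $\sigma^2\operatorname{tr}M$. Each $\operatorname{tr}M$ is at most the corresponding increase in $\log\det\Lambda_h$. Thus $\sum\operatorname{tr}M\le d\log(1+K/12)\le d\iota$, and (6) gives $\sum\xi^\top M\xi\le2\sigma^2d\iota+\mathsf P$.

Telescope $\Phi\ge0$, sum over $h$, and apply Lemma C.9. With $N_{\rm cor}$ the number of corrections,

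$$\tfrac14\sum\|e\|^2+N_{\rm cor}\frac{\sigma^2\chi^2}{\bar L^2}\le CHd\iota\sigma^2+5\sum\|b\|^2+\mathsf P\le CD+\mathsf PK^{5/12}.$$

Both claims follow, since $\sigma^2\ge\sqrt K/\mathsf P$. ∎

We can now prove the main theorem.

*Proof of Theorem A.1.* Charge each local step its gap $\Delta_h(x,a')$. Charge a hand-over with action $a$ the amount $V_h^*(x)-Q_h^{\pi^\circ}(x,a)\le H$. The total charge of an episode lies in $[0,H^2]$, and its conditional mean is the regret of that episode. By Lemma C.6, a random hand-over is charged at most $\Psi$. So (6) gives

$$\tfrac12\mathrm{Regret}(K)\le\underbrace{\sum_{\rm local}\Delta_h(x,a')}_{(i)}+\underbrace{\sum_{\rm random}\Psi}_{(ii)}+\underbrace{HN_{\rm probe}}_{(iii)}+\underbrace{HN_{\rm cor}}_{(iv)}+H^2\iota.$$

**Bound for Term (i):** Lemmas C.8, C.9 and C.10 bound this term by $C\kappa D+\mathsf PK^{5/12}$.

**Bound for Term (ii):** By (6), there are at most $2\epsilon HK+\iota$ random hand-overs. Cauchy–Schwarz and Lemma C.6 give the bound $\sqrt{(2\epsilon HK+\iota)\mathsf P}\le\mathsf PK^{5/12}$.

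**Bound for Term (iii):** Every probe has $\Psi\ge\eta$. Hence $N_{\rm probe}\le\eta^{-2}\sum\Psi^2\le\mathsf P$.

**Bound for Term (iv):** Lemma C.10 bounds this term by $\mathsf P$.

Young's inequality gives $\mathsf PK^{5/12}\le\sqrt K+\mathsf P^6$, which yields the stated regret. We applied (6) and (7) a total of $2H+5$ times. Including $\mathcal E$, the failure probability is at most $\delta/2+(2H+5)e^{-\iota}\le\delta$. ∎

*Proof of Theorem A.2.* Replace $u_h$ by $\max\{\Omega_h,1/K\}$ in (2) and (3), and change nothing else. The value functions are still determined by the rounded triples, so Lemma C.4 remains valid.

Suppose the ordering of values in Lemma C.6 holds at stage $h+1$. Then (9) holds at stage $h$, and in particular $\Omega_h\ge1/K$. Apply Lemma C.3 with $f=Q_h^*(x,\cdot)$ and $u=\Omega_h(x,\cdot)$. At $a=\pi_h^\circ(x)$, it gives $V_h^*(x)\le\phi^\top\overline w_h+(Z+1)\Omega_h$. The ordering therefore holds at stage $h$.

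At the same action, $\omega_h(x)\le(Z+2)\min\{H,\Omega_h\}$. At every action, (9) gives

$$\min\{H,\Omega_h\}\le\min\{H,5u_h\}+\mathbb P_h\omega_{h+1}.$$

Thus Lemma C.6 holds with $\Psi$ replaced by $(Z+2)^H\Psi$, whose squares sum to at most $\mathsf P^H$. All later arguments use (1) only for $Q_h^*$. They yield regret $C\kappa D+\mathsf P^HK^{5/12}$, and Young's inequality finishes the proof. ∎

*Proof of Theorem A.3. Construction.* Put

$$q=\lfloor d/(m+10)\rfloor\ge d/(22m),\qquad K_0=\lfloor K/q\rfloor\ge m^2H,\qquad \alpha^4=2^{-14}/(H^3K_0).$$

Then $2\alpha\sqrt m\le1/(4H)$. Let $\mathcal A_0$ be the unit ball, so $\mathcal A$ is the ball of radius $2$.

The states are $y_1,\dots,y_q$ and an absorbing state $\bot$ with zero reward. Start $K_0$ episodes at each $y_i$ and any remaining episodes at $\bot$. For unknown signs $s_{h,i}\in\{\pm1\}^m$, set

$$r_h(y_i,a)=1-\frac{\|a\|^2}4,\qquad \mathbb P_h(\bot\mid y_i,a)=\frac1{2H}-\alpha s_{h,i}^\top a\in\Big[\frac1{4H},\frac3{4H}\Big].$$

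With the remaining probability, the state stays at $y_i$.

Use the features $\phi(y_i,a)=\frac13(\mathbf e_i\otimes(1,a),\,1-\|a\|^2/4,\,0)$ and $\phi(\bot,a)=(0,0,1)$, padded with zeros to dimension $d$. Then $\|\phi\|\le1$, $\|\theta_h\|=3\le\sqrt d$ and $\|\psi_h(V)\|^2\le(10q+1)\|V\|_\infty^2\le d\|V\|_\infty^2$. Assumption 2(b) holds with $G=1$.

Backups at $\bot$ are constant. A backup at $y_i$ has the form $\text{const}-\|a-a^*\|^2/4$ with $\|a^*\|\le2H\alpha\sqrt m\le1$. Hence (1) holds with $\mu=L=1/2$.

*One coordinate.* Fix $h\le H/2$, $i$ and $j$. The value $V_{h+1}^*(y_i)$ does not depend on the signs. Playing $a=0$ shows that it is at least $H/4$. With $t=2\alpha V_{h+1}^*(y_i)\in[\alpha H/2,2\alpha H]$, we have $\Delta_h(y_i,a)=\|a-ts_{h,i}\|^2/4$.

The contribution of $(h,i,j)$ to the expected regret is

$$\mathcal R_s=\tfrac14\,\mathbb E_s\sum_k\mathbf 1\{x_h^k=y_i\}\,(a_{h,j}^k-ts_{h,i,j})^2.$$

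Let $s'$ differ from $s$ only in the sign $s_{h,i,j}$. We claim that $\mathcal R_s+\mathcal R_{s'}\ge K_0t^2/32$. This is immediate if $\mathcal R_s>K_0t^2/4$, so assume otherwise.

The chain rule and the Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ give

$$\mathrm{KL}(\mathrm{Pr}_s\|\mathrm{Pr}_{s'})\le32H\alpha^2\,\mathbb E_s\sum_k\mathbf 1\{x_h^k=y_i\}(a_{h,j}^k)^2\le32H\alpha^2(8\mathcal R_s+2K_0t^2)\le\tfrac1{32}.$$

By Pinsker's inequality, the two laws are within $1/8$ in total variation. An episode started at $y_i$ is still there at stage $h$ with probability at least $1/4$. For each such episode,

$$\mathrm{Pr}_s(x_h^k=y_i,\ s_{h,i,j}a_{h,j}^k\le0)+\mathrm{Pr}_{s'}(x_h^k=y_i,\ s_{h,i,j}a_{h,j}^k>0)\ge\tfrac18.$$

Each of these events costs at least $t^2/4$ under its own law, which proves the claim.

*Summation.* We have $K_0t^2/32\ge2^{-14}\sqrt{HK_0}$. Averaging over all signs and summing over $(h,i,j)$ shows that some instance has expected regret at least

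$$2^{-15}\,q\,m\lfloor H/2\rfloor\sqrt{HK_0}\ge c\sqrt{dmH^3K}.\qquad∎$$

## REFERENCES

- Abbasi-Yadkori, Pál, Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Abeille, Janz, Pike-Burke. When and why randomised exploration works (in linear bandits). ALT, 2025.
- Agarwal, Jin, Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
- Anonymous. Practical ϵ-exploring Thompson sampling for reinforcement learning with continuous controls. Manuscript.
- Dann, Li, Wei, Brunskill. Policy certificates: Towards accountable reinforcement learning. ICML, 2019.
- Dong, Yang, Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. NeurIPS, 2021.
- Flaxman, Kalai, McMahan. Online convex optimization in the bandit setting. SODA, 2005.
- Foster, Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
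- Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.
- Hazan, Agarwal, Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- Hazan, Levy. Bandit convex optimization: Towards tight bounds. NeurIPS, 2014.
- He, Zhao, Zhou, Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
- Ishfaq et al. Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. ICLR, 2024a.
- Ishfaq et al. More efficient randomized exploration for reinforcement learning via approximate sampling. RLC, 2024b.
- C. Jin, Yang, Wang, Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
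- Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.
- Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
- Simchowitz, Foster. Naive exploration is optimal for online LQR. ICML, 2020.
- Zhao, Di, He, Zhao, Ji, Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.
- Zhou, Gu, Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.
- Zhu, Foster, Langford, Mineiro. Contextual bandits with large action spaces: Made practical. ICML, 2022.
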